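# Weak Equivalence Becomes Strong Equivalence After Deleting $O(\sqrt{nk\log k})$ Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Two learning algorithms are weakly equivalent when they agree under a change of hyperparameters that depends on the training set. They are strongly equivalent when that change can be fixed in advance. We determine how far apart these notions are. Consider any statistic with values in $\mathbb R^k$ that is continuous in the weights of the examples, and any data distribution. We prove that there is one fixed value which, with probability $1-\delta$, the statistic takes *exactly* once $O(\sqrt{nk\log(k/\delta)})$ of the $n$ examples are deleted and at most $k$ are down-weighted. This order is optimal. The result is a waist inequality for i.i.d. samples in which no example is added or altered. It makes weak equivalence strong on a slightly pruned sample, and it implies that weakly equivalent stable algorithms are approximately strongly equivalent. As a case study, we treat $m$-power regularized least squares regression (M-RLSR) with several kernels.

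## 1 Introduction

A learning method can usually be written in several forms: with penalties or with constraints, with one power of a norm or with another. On a given training set these forms return the same function, provided their hyperparameters are matched. Audiffren and Kadri [2] pointed out that the matching generally depends on the training set. They called this *weak* equivalence, and reserved *strong* equivalence for a matching that does not depend on the data. Uniform stability passes through strong equivalence but not through weak equivalence. They recovered its transfer by assuming, among other things, that the matching is Lipschitz in the training set, and they left the transfer of generalization for future work.

How much can the dependence on the training set matter? Let $\Phi(Z)\in\mathbb R^k$ be the matched hyperparameters on a sample $Z$ of size $n$. The map $\Phi$ may oscillate wildly and need not concentrate. The algorithm may also be so sensitive to its hyperparameters that approximating them is useless. We therefore ask for a fixed $\theta^*$ such that a typical sample has a large subsample on which $\Phi$ equals $\theta^*$. We show that such a value exists whenever $\Phi$ is continuous in the weights of the examples.

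Our contributions are as follows. **1)** We prove that $O(\sqrt{nk\log(k/\delta)})$ deletions suffice for every distribution and every such $\Phi$, and that this order cannot be improved (Section 3). **2)** We deduce that weakly equivalent stable algorithms are approximately strongly equivalent, and that generalization transfers after pruning (Section 4). **3)** We show that M-RLSR with $k$ kernels coincides, after pruning, with kernel ridge regression (KRR) for one fixed kernel (Section 5).

## 2 Notations and Background

Examples lie in an arbitrary measurable space $\mathcal Z$, and $Z=(Z_1,\dots,Z_n)$ is an i.i.d. sample from a distribution $\mu$. A *weighted training set* is an unordered finite list of examples with weights in $[0,1]$, in which examples of weight $0$ are ignored. For $z\in\mathcal Z^n$ and $w\in[0,1]^n$, we write $z_w$ for the set in which $z_i$ has weight $w_i$. Define the compact set
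$$W_{d,k}=\big\{w\in[0,1]^n:\ \#\{i:w_i\ne1\}\le d,\quad \#\{i:0<w_i<1\}\le k\big\}.$$
Passing from $z$ to $z_w$ with $w\in W_{d,k}$ affects at most $d$ examples, and deletes all but at most $k$ of these outright.

For one real statistic, our question is answered by concentration of measure in the Hamming metric [16, 21]; see Remark 3.3. Concentration is also the basis of the poisoning attacks of [15]. It does not handle several statistics at once, since a change that corrects one coordinate of $\Phi$ disturbs the others.

The closest results for $k\ge2$ are waist inequalities. Gromov [6] proved that every continuous map from Gaussian space to $\mathbb R^k$ has a fiber whose Euclidean neighborhoods are at least as large as those of a subspace of codimension $k$. Klartag [10] and Akopyan and Karasev [1] treat further measures, notably log-concave ones. These results move a point within an ambient convex space and are proved by convex partitions. Here $\mathcal Z$ has no geometry, $\mu$ is arbitrary, and the point of the fiber must be a subsample of the observed data. To our knowledge, no such statement was known for $k\ge2$.

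In statistics, reweighting a sample to reach a fixed value underlies empirical likelihood [17], whose theory is asymptotic and concerns smooth functionals. The same is true of the recent analysis of tuned estimators in [5]. Broderick, Giordano and Meager [4] use a linear approximation to measure the effect of deleting few examples. Our results hold at every sample size and use no derivative of $\Phi$.

## 3 From Weak to Strong Equivalence

We make a single assumption on a map $\Phi$ from weighted training sets to $\mathbb R^k$.

**Assumption 1.** The map $(z,w)\mapsto\Phi(z_w)$ on $\mathcal Z^n\times W_{d,k}$ is measurable in $z$ and continuous in $w$.

No modulus of continuity is required, and no continuity in the examples themselves.

**Theorem 1** (Waist inequality under deletion). *There is an absolute constant $C$ with the following property. Let $n,k\ge1$, $0<\delta\le1/2$ and*
$$d=C\sqrt{nk\log(2k/\delta)}.\tag{1}$$
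*For every distribution $\mu$ and every $\Phi$ satisfying Assumption 1, there is $\theta^*\in\mathbb R^k$ such that*
$$\mathbb P\big(\exists\,w\in W_{d,k}:\ \Phi(Z_w)=\theta^*\big)\ge1-\delta .$$

*Proof.* See Appendices A–C. ∎

The proof argues by contradiction. If no value works, then each $t\in\mathbb R^k$ is avoided by all large subsamples of a non-negligible family of samples. We select one such subsample continuously in $t$, which contradicts Brouwer's theorem. To make the selection, we round inclusion probabilities to $0$ or $1$ by gradient ascent on a potential. Every relevant critical point that is far from rounded has more than $k$ ascent directions, so a $k$-parameter family of trajectories can avoid them all.

The order in (1) is needed even for linear statistics.

**Proposition 3.1.** *Let $\delta<1/2$ and $L'=\log(k/4\delta)$, and suppose $30\le L'\le n/k$. There are $\mu$ and $\Phi$, linear in $w$, for which the conclusion of Theorem 1 requires $d\ge\sqrt{nkL'/80}-1$.*

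*Proof.* See Appendix D. ∎

We now extend the weak equivalence of [2] to $k$ hyperparameters and to weighted training sets. Unlike [2], we do not need the matching to be bijective.

**Definition 3.2** (Continuous weak equivalence). Let $\mathbf A(\lambda,\cdot)$ and $\mathbf B(\theta,\cdot)$, with $\theta\in\Theta\subset\mathbb R^k$, be families of learning algorithms. We call $\mathbf A$ *continuously weakly equivalent* to $\mathbf B$ if, for each $\lambda$, there is a $\Theta$-valued map $\Phi(\lambda,\cdot)$ satisfying Assumption 1 such that
$$\mathbf A(\lambda,z_w)=\mathbf B\big(\Phi(\lambda,z_w),z_w\big)\qquad\text{for all }z\in\mathcal Z^n,\ w\in W_{d,k}.$$

The equivalence is strong when $\Phi$ does not depend on its second argument. From now on, $d$ is given by (1).

**Theorem 2.** *Suppose that $\mathbf A$ is continuously weakly equivalent to $\mathbf B$. For every $\mu$, $n$ and $\delta$ there is a map $\lambda\mapsto\Phi^*(\lambda)\in\Theta$, independent of the training set, such that for each $\lambda$,*
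$$\mathbb P\big(\exists\,w\in W_{d,k}:\ \mathbf A(\lambda,Z_w)=\mathbf B(\Phi^*(\lambda),Z_w)\big)\ge1-\delta .$$

*Proof.* Let $\Phi^*(\lambda)$ be the value that Theorem 1 gives for $\Phi(\lambda,\cdot)$. This value is attained, so it lies in $\Theta$. ∎

Taking $\mathbf A=\Phi$ and $\mathbf B(\theta,\cdot)\equiv\theta$ recovers Theorem 1. The order of $d$ is therefore optimal in Theorem 2 as well.

**Remark 3.3.** For $k=1$, the values reachable from a sample form an interval. The intervals of two samples that differ in at most $d$ places intersect. Theorem 1 then follows from Hamming concentration, with $\theta^*$ the $\delta/2$-quantile of the upper endpoint. This argument relies on the order of $\mathbb R$.

**Remark 3.4.** Continuity cannot be dropped. Let $\mu$ be uniform on $[0,1]$ and let $\Phi$ be the smallest example of positive weight. If $d<n$, each value is reachable with probability zero.

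## 4 Consequences for Stability and Generalization

Let $\rho$ be any pseudometric on hypotheses. The *deletion sensitivity* of an algorithm $\mathcal A$ at $Z$ is
$$\Delta_{\mathcal A}(Z)=\sup_{w\in W_{d,k}}\rho\big(\mathcal A(Z),\mathcal A(Z_w)\big).$$
We call $\mathcal A$ *$\beta$-stable* if $\rho(\mathcal A(z_w),\mathcal A(z_{w'}))\le\beta$ for all $z$ and all $w,w'\in W_{d,k}$ that differ in one coordinate. Changing the weights one at a time then gives $\Delta_{\mathcal A}\le d\beta$.

**Transfer of stability.** Section 4 of [2] shows that stability transfers when the matching varies slowly with the data. The next result goes in the converse direction: when both algorithms are stable, a constant matching does almost as well.

**Proposition 4.1.** *In the setting of Theorem 2, for each $\lambda$, with probability at least $1-\delta$,*
$$\rho\big(\mathbf A(\lambda,Z),\mathbf B(\Phi^*(\lambda),Z)\big)\le\Delta_{\mathbf A(\lambda)}(Z)+\Delta_{\mathbf B(\Phi^*(\lambda))}(Z).$$
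*If these two algorithms are $\beta_A$-stable and $\beta_B$-stable, the right side is at most $(\beta_A+\beta_B)d$.*

*Proof.* Apply the triangle inequality through their common output on $Z_w$. ∎

With stability of order $1/n$, the distance is $O(\sqrt{k\log(2k/\delta)/n})$. No regularity of $\mathbf B$ in $\theta$ is used. The first bound involves only subsamples of the observed data. It therefore also applies to algorithms, such as Ivanov regularization [19], whose worst-case stability is poor.

**Transfer of generalization.** Let $\ell$ be a loss with values in $[0,1]$, and take $\rho(f,g)=\sup_{x,y}|\ell(y,f(x))-\ell(y,g(x))|$. Write $\mathcal R$ for the risk and $\mathcal R_Z$ for the empirical risk on $Z$.

**Proposition 4.2.** *In the setting of Theorem 2, suppose that every $\mathbf B(\theta,\cdot)$ is $\beta$-stable. For each $\lambda$, with probability at least $1-2\delta$, there is $w\in W_{d,k}$ such that $f=\mathbf A(\lambda,Z_w)$ satisfies*
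$$\mathcal R(f)\le\mathcal R_Z(f)+2(d+1)\beta+(4n\beta+1)\sqrt{\frac{\log(1/\delta)}{2n}}.$$

*Proof.* Let $g=\mathbf B(\Phi^*(\lambda),Z)$. Its hyperparameter is fixed, so [3, Theorem 12] gives
$$\mathcal R(g)\le\mathcal R_Z(g)+2\beta+(4n\beta+1)\sqrt{\log(1/\delta)/(2n)}$$
with probability at least $1-\delta$. On the event of Theorem 2, we have $\rho(f,g)\le d\beta$. ∎

Thus the overfitting caused by continuously tuning $k$ hyperparameters can be undone by pruning $d$ examples, even when $\mathbf A$ is unstable.

**Remark 4.3.** Theorem 1 also applies when $\Phi$ is the whole parameter vector of a model, for instance after finitely many gradient steps on a $C^1$ loss from a fixed initialization. If $k\log(2k)=o(n)$, there is one model that almost every training set produces exactly once a vanishing fraction of it is pruned.

## 5 Case Study: M-RLSR with Several Kernels

Let $K_1,\dots,K_k$ be measurable kernels with reproducing kernel Hilbert spaces $\mathcal H_1,\dots,\mathcal H_k$. Let $1<m<2$, $\lambda>0$ and $d<n$, and write $|w|=\sum_iw_i$. Define $\mathbf A(\lambda,z_w)=\sum_jf_j$, where $(f_j)$ minimizes
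$$\frac1{|w|}\sum_{i=1}^nw_i\Big(y_i-\sum_{j=1}^kf_j(x_i)\Big)^2+\lambda\sum_{j=1}^k\|f_j\|_{\mathcal H_j}^m .\tag{2}$$
For $k=1$ this is the M-RLSR algorithm of [2]. For $k>1$ it is a form of multiple kernel learning [12]. Let $\mathbf B(\theta,\cdot)$ be weighted KRR with kernel $K_\theta=\sum_j\theta_jK_j$ and regularization parameter $1$.

**Proposition 5.1.** *For every $\mu$ there is $\theta^*\in[0,\infty)^k$ such that, with probability at least $1-\delta$, $\mathbf A(\lambda,Z_w)=\mathbf B(\theta^*,Z_w)$ for some $w\in W_{d,k}$.*

*Proof.* Put $f=\sum_jf_j$ and $c_i=w_i(y_i-f(x_i))/|w|$. The first-order conditions for (2) give
$$f_j=\theta_j\sum_ic_iK_j(\cdot,x_i),\qquad\theta_j=\frac2{m\lambda}\|f_j\|^{2-m},$$
and this also holds when $f_j=0$. Summing over $j$ gives $f=\sum_ic_iK_\theta(\cdot,x_i)$, which characterizes $\mathbf B(\theta,z_w)$.

It remains to check Assumption 1 for $\theta$. Let $G_j$ be the Gram matrix of $K_j$. Problem (2) is equivalent to a problem over vectors $v_j\in\mathbb R^n$, with predictions $\sum_jG_j^{1/2}v_j$ and penalty $\lambda\sum_j\|v_j\|^m$. At the optimum, $\|v_j\|=\|f_j\|$. This objective is jointly continuous, strictly convex and coercive, so its minimizer is continuous in $(G_1,\dots,G_k,y,w)$. Theorem 2 now applies. ∎

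The experiments of [2] show that a matching calibrated on one sample fails on other samples. By Proposition 5.1, a suitable fixed matching is exact on large subsamples of most of them. This needs no boundedness or moment assumption.

## 6 Conclusion

For continuous matchings of $k$ hyperparameters, weak and strong equivalence are separated by $\Theta(\sqrt{nk\log(k/\delta)})$ deletions in the worst case. The result is existential. The fixed matching depends on $\mu$, $n$ and $\delta$, and the deleted examples may depend on $\lambda$. Finding them efficiently remains open.

## Appendix A. Two Lemmas

Let $J$ be a finite set and let $f:\{0,1\}^J\to[0,1]$ be nonincreasing in each coordinate. Let $X_u\sim\mathrm{Bernoulli}(p_u)$ be independent, and put $P(p)=\mathbb Ef(X)$, a multilinear polynomial in $p$. Write
$$\sigma_u^2=p_u(1-p_u),\qquad I_u=-\partial_uP\in[0,1],\qquad H_{uv}=\partial_u\partial_vP .$$
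In particular, $H_{uu}=0$.

The first lemma bounds the top eigenvalues of $H$ in terms of the influences $I_u$. Its decoupling step follows Talagrand's proof of his level-two inequality [22]; see also [9] for biased measures. We need a form with no loss when the $p_u$ approach $0$ or $1$.

**Lemma A.1.** *Suppose $0<p_u<1$ for all $u$. Let $b>0$, $b_u\ge\max(I_u,b)$ and $F\ge\sum_u\sigma_u^2$. Put $Q_{uv}=\sigma_u\sigma_vH_{uv}/\sqrt{b_ub_v}$. Every orthogonal projection $\Pi$ of rank at most $r$ satisfies*
$$\operatorname{tr}(\Pi Q)\le22\sqrt{rF\Lambda_1}+19r\Lambda_2,\qquad\Lambda_1=\log\Big(e+\frac1{b\sqrt F}\Big),\quad\Lambda_2=\log\Big(e+\frac1b\Big).$$

*Proof.* Let $D_u=f(X^{u\to0})-f(X^{u\to1})\in[0,1]$. Then $\mathbb ED_u=I_u$, and for $v\ne u$,
$$\sigma_v^2H_{uv}=\mathbb E[D_u(p_v-X_v)].\tag{3}$$
Put $s_{uv}=H_{uv}/b_u$, let $a_{uv}$ be $s_{uv}$ clipped to $[-1,1]$, and set
$$\psi_{uv}=a_{uv}s_{uv}=\min(s_{uv}^2,|s_{uv}|),\qquad T_u=\sum_v\sigma_v^2\psi_{uv},\qquad T=\sum_u\sigma_u^2T_u .$$

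For $B\subset J$, let $Y_u^B=\sum_{v\in B}a_{uv}(p_v-X_v)$. Its summands are independent, centered and bounded by $1$. Their total variance is at most $T_u$, because $a_{uv}^2\le\psi_{uv}$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb Ee^{Y_u^B/8}\le e^{T_u/64}$. Hence $\mathbb P(Y_u^B>T_u/8+x)\le e^{-x/8}$. For $\gamma\ge0$, the excess $R_u=(Y_u^B-T_u/8-\gamma)_+$ therefore satisfies
$$\mathbb ER_u\le8e^{-\gamma/8},\qquad\mathbb ER_u^2\le128e^{-\gamma/8}.\tag{4}$$

*Bound on each $T_u$.* Take $B=J$ and $\gamma=8\Lambda_2$. By (3) and (4),
$$b_uT_u=\mathbb E[D_uY_u^J]\le I_u(T_u/8+8\Lambda_2)+8b .$$
Dividing by $b_u$ gives $T_u\le19\Lambda_2$.

*Bound on $T$.* For a uniformly random $B$ and $u\neq v$, the event $\{u\notin B,\ v\in B\}$ has probability $1/4$. So some $B$ satisfies
$$\frac T4\le\sum_{u\notin B}\frac{\sigma_u^2}{b_u}\,\mathbb E[g_uY_u^B],\qquad g_u=\mathbb E[D_u\mid X_B]\ge0 .$$
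Given $X_B$, the numbers $\sigma_ug_u$ for $u\notin B$ are the coefficients of $f$ on the orthonormal functions $(p_u-X_u)/\sigma_u$. Bessel's inequality gives $\sum_{u\notin B}\sigma_u^2g_u^2\le1$. Take $\gamma=16\Lambda_1$. By Cauchy–Schwarz and (4),
$$\frac T4\le\frac T8+F\gamma+\frac1b\,\mathbb E\Big(\sum_{u\notin B}\sigma_u^2R_u^2\Big)^{1/2}\le\frac T8+16F\Lambda_1+\sqrt{128}\,F .$$
Hence $T\le224F\Lambda_1$.

*Conclusion.* We have $|Q_{uv}|=\sigma_u\sigma_v|s_{uv}s_{vu}|^{1/2}$. Write $Q=Q'+Q''$, where $Q'$ keeps the entries for which both $|s_{uv}|>1$ and $|s_{vu}|>1$. For every vector $x$,
$$|x^\top Q'x|\le\tfrac12\sum_{u,v}\big(x_u^2\sigma_v^2\psi_{uv}+x_v^2\sigma_u^2\psi_{vu}\big)\le19\Lambda_2\|x\|^2 .$$
The remaining entries satisfy $|s_{uv}s_{vu}|\le\psi_{uv}+\psi_{vu}$, so $\|Q''\|_{\mathrm{HS}}^2\le2T$. Therefore $\operatorname{tr}(\Pi Q)\le19r\Lambda_2+\sqrt{2rT}$. ∎

The second lemma is a $k$-parameter version of the argument that gradient methods avoid strict saddles [13]. Let $\mathbb T^N$ be the flat torus.

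**Lemma A.2.** *Let $\mathcal O\subset\mathbb R^k\times\mathbb T^N$ be open and let $G:\mathcal O\to\mathbb R$ be smooth. Suppose that each $G_t=G(t,\cdot)$ is real analytic and has compact superlevel sets. Then almost every $\xi_0\in\mathbb T^N$ has the following property. For every $t$ with $(t,\xi_0)\in\mathcal O$, the solution of $\dot\xi=\nabla G_t(\xi)$ started at $\xi_0$ converges to a critical point at which $\nabla^2G_t$ has at most $k$ positive eigenvalues.*

*Proof.* We use two classical facts.

- A gradient trajectory of an analytic function that stays in a compact subset of the domain converges to a critical point [14].
- Let $x$ be a fixed point of a smooth local diffeomorphism $g$. Then $x$ has an open neighborhood such that all points whose forward orbits remain in it lie on one embedded $C^1$ disc. The dimension of this disc is the number of eigenvalues of $Dg(x)$ of modulus at most $1$ [20, Theorem III.7].

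By the first fact, all trajectories converge. Let $g:\mathcal O\to\mathcal O$ be the time-one map of the vector field $(0,\nabla G_t(\xi))$. Call $(t,\xi)$ *bad* if $\xi$ is a critical point of $G_t$ with at least $k+1$ positive Hessian eigenvalues.

At a bad point, $Dg$ is block triangular, with diagonal blocks the $k\times k$ identity and $\exp(\nabla^2G_t)$. The associated disc thus has dimension at most $(k+N)-(k+1)=N-1$. Countably many of the associated neighborhoods cover the bad points. An orbit converging to a bad point eventually stays in one of them. Its starting point therefore lies in one of countably many manifolds $g^{-j}(\text{disc})$, each of dimension at most $N-1$. The projection of their union to $\mathbb T^N$ has measure zero. ∎

## Appendix B. Continuous Selection from Decreasing Families

We identify subsets of $U=\{1,\dots,N\}$ with points of $\{0,1\}^U$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^k$. Rounding a fractional point along favorable directions of a Hessian is a method from discrepancy theory; see for instance [18]. Here the rounding must also be continuous in a parameter.

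**Proposition B.1.** *There is an absolute constant $D\ge3$ with the following property. Let $0<\delta\le1/2$, $L=\log(2k/\delta)$ and $M=D\sqrt{nkL}$, and suppose $M\le n<N$. Let $f_t:\{0,1\}^U\to[0,1]$ depend smoothly on $t\in\mathbb R^k$. Assume that each $f_t$*

- *is nonincreasing,*
- *vanishes on sets with more than $n$ elements, and*
- *has a multilinear extension $P_t$ with $P_t(\bar p)\ge\delta/2$, where $\bar p=(n/N,\dots,n/N)$.*

*Then there is a continuous map $w:\mathbb B\to[0,1]^U$ such that, for every $t\in\mathbb B$,*

1. *$f_t(\operatorname{supp}w(t))>0$;*
2. *at least $n-6M$ coordinates of $w(t)$ equal $1$;*
3. *at most $k$ coordinates of $w(t)$ lie in $(0,1)$.*

*Proof.* **Step 1: the potential.** Put
$$\varepsilon=\frac Mn\le1,\qquad\alpha=\frac ML=\frac{D^2k}\varepsilon,\qquad\varphi(s)=3\varepsilon n^{2/3}\big((s+M)^{1/3}-M^{1/3}\big).$$
On $[0,\infty)$, the function $\varphi$ is nonnegative and concave, and
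$$\varphi(n)\le3M,\qquad\varphi'(s)=\varepsilon\Big(\frac n{s+M}\Big)^{2/3}\in(0,1].$$
For a small $\tau\in(0,1/4)$, to be fixed in Step 2, let
$$h(x)=\sqrt{1-x+\tau}-\sqrt{1+\tau}+cx,\qquad c=\sqrt{1+\tau}-\sqrt\tau\in(0,1).$$
Then $h$ is concave, $h(0)=h(1)=0$, and $0\le h(x)\le x$ on $[0,1]$.

Write $|p|=\sum_up_u$ and $q_u=1-p_u$. For $p\in[0,1]^U$ with $P_t(p)>0$, define
$$V_t(p)=\alpha\log P_t(p)+|p|-\varphi\Big(\sum_uh(p_u)\Big).$$
We have $V_t(\bar p)\ge-\alpha L+n-3M=n-4M$. With $\eta=\varphi'(\sum_uh(p_u))$,
$$\partial_uV_t=-\frac{\alpha I_u}{P_t}+1-c\eta+\frac\eta{2\sqrt{q_u+\tau}}.\tag{5}$$

**Step 2: a superlevel set.** Call $(t,p)$ *admissible* if $V_t(p)\ge n-5M$. We claim that admissible pairs satisfy
$$P_t(p)\ge e^{-12L},\qquad n-5M\le|p|\le8n .\tag{6}$$
The lower bound on $|p|$ holds because $V_t(p)\le|p|$.

Let $y=\log(1/P_t(p))$ and $x=(|p|-n)_+$. Since $f_t$ vanishes on sets larger than $n$, Chernoff's lower-tail bound gives $x^2\le2y(n+x)$. Using $\alpha\ge8$ and $2n/\alpha\le M$, we obtain
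$$x\le2y+\sqrt{2ny}\le2y+\frac{\alpha y}4+\frac{2n}\alpha\le\frac{\alpha y}2+M .$$
Admissibility gives $\alpha y\le x+5M$. Hence $\alpha y\le12M$ and $x\le7M$, which proves (6).

At admissible pairs we thus have $\alpha I_u/P_t\le\alpha e^{12L}$ and $\eta\ge\varphi'(8n)$. Neither bound involves $\tau$. By (5), we can fix $\tau$ so small that $2\tau N<e^{-12L}$ and
$$\partial_uV_t(p)>0\quad\text{whenever $(t,p)$ is admissible and }q_u\le\tau.\tag{7}$$

**Step 3: critical points with few ascent directions are almost rounded.** Let $(t,p)$ be admissible and put $J=\{u:0<p_u<1\}$. Suppose that $\partial_uV_t(p)=0$ for all $u\in J$, and that the $J\times J$ block of $\nabla^2V_t(p)$ has at most $k$ positive eigenvalues. We show that
$$F:=\sum_{u\in J}p_u<M.\tag{8}$$
By (6), at least $n-6M$ coordinates of $p$ then equal $1$.

Suppose instead that $F\ge M$. Regard $f_t$ as a function of the coordinates in $J$, the others being fixed at their values $0$ or $1$. On $J$,
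$$\nabla^2V_t=\frac\alpha{P_t}H+\operatorname{diag}\Big(\frac\eta{4(q_u+\tau)^{3/2}}\Big)-\frac\alpha{P_t^2}\nabla P_t\nabla P_t^\top-\varphi''\cdot\big(h'(p_u)h'(p_v)\big)_{u,v}.$$
The third term has rank at most one and the fourth is positive semidefinite. So the sum of the first two terms has at most $k+1$ positive eigenvalues.

Set
$$b=\frac{e^{-12L}}\alpha,\qquad b_u=\frac{P_t}\alpha\Big(1+\frac\eta{\sqrt{q_u+\tau}}\Big).$$
By (5) and (6), $b_u\ge\max(I_u,b)$. Multiply the sum of the first two terms on both sides by $\operatorname{diag}\big(\sigma_u\sqrt{P_t/(\alpha b_u)}\big)$. This preserves the number of positive eigenvalues. The result is the matrix $Q$ of Lemma A.1 plus a diagonal matrix with entries
$$\frac{\eta\,p_uq_u}{4(q_u+\tau)(\sqrt{q_u+\tau}+\eta)}\ge\frac{\eta p_u}{24}.$$
Here we used $\eta\le1$ and $q_u>\tau$, which follows from (7).

Consequently $Q+\operatorname{diag}(\eta p_u/24)$ has at most $k+1\le2k$ positive eigenvalues. Let $\Pi$ be the projection onto the span of their eigenvectors. The trace of a symmetric matrix is at most the sum of its positive eigenvalues, and $Q$ has zero diagonal. Lemma A.1 therefore gives
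$$\frac{\eta F}{24}\le\operatorname{tr}(\Pi Q)+2k\le22\sqrt{2kF\Lambda_1}+40k\Lambda_2.\tag{9}$$

Put $\omega=F/n\in[\varepsilon,8]$. Since $\sum_uh(p_u)\le F$ and $M\le F$,
$$\eta F\ge F\varphi'(F)\ge\tfrac12M\omega^{1/3}.$$
Since $k\le e^L$ and $L\ge1$, we also have
$$\frac1{b\sqrt F}\le De^{13L}\omega^{-1/2},\qquad\frac1b\le\frac{D^2e^{13L}}\varepsilon .$$
So, for an absolute constant $c_1$ that does not depend on $D$,
$$\Lambda_1\le c_1L(\log D)\,\omega^{-1/3},\qquad\Lambda_2\le c_1L(\log D)\,\varepsilon^{-2/3}.$$
Substitute these bounds in (9), using $\sqrt{nkL}=M/D$, $kL=M\varepsilon/D^2$ and $\varepsilon\le\omega$. Dividing by $M\omega^{1/3}$ gives
$$\frac1{48}\le\frac{22\sqrt{2c_1\log D}}D+\frac{40c_1\log D}{D^2}.$$
We fix $D$ large enough that this fails. This proves (8).

**Step 4: simultaneous ascent.** Parametrize $p_u=\sin^2\xi_u$ with $\xi\in\mathbb T^N$. Let $G_t(\xi)=V_t(p)$ on the open set where $P_t(p)>0$. This function is smooth in $(t,\xi)$ and analytic in $\xi$. It tends to $-\infty$ as $P_t\to0$, so its superlevel sets are compact.

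Since $V_t(\bar p)\ge n-4M$ and $\mathbb B$ is compact, all $p$ near $\bar p$ are admissible for every $t\in\mathbb B$. Choose a corresponding starting point $\xi_0$ that satisfies Lemma A.2. Let $p(t,s)$ be the resulting trajectory at time $s$. It remains admissible, because $V_t$ increases along it.

Fix $t\in\mathbb B$ and consider the limit of the trajectory. For $u\in J$ we have $dp_u/d\xi_u\ne0$, so $\partial_uV_t=0$. The $J\times J$ blocks of $\nabla^2G_t$ and $\nabla^2V_t$ are then congruent. By Lemma A.2 they have at most $k$ positive eigenvalues. Step 3 shows that the limit has at least $n-6M$ coordinates equal to $1$.

Along a trajectory, $\dot p_u=4p_uq_u\,\partial_uV_t$. By (7), once $q_u<\tau$, this remains true. The sets
$$\big\{t\in\mathbb B:\ \#\{u:q_u(t,s)<\tau\}\ge n-6M\big\}$$
are therefore open in $\mathbb B$, increase with $s$, and cover $\mathbb B$. By compactness, one of them equals $\mathbb B$. Fix this time $s$ and write $q(t)=q(t,s)$. This is a smooth function on a neighborhood of $\mathbb B$.

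**Step 5: rounding.** Any $k+1$ coordinates of $q$ map $\mathbb B$ onto a null subset of $\mathbb R^{k+1}$. So we can choose thresholds $\tau_u\in(\tau,2\tau)$ such that no $t\in\mathbb B$ has $q_u(t)=\tau_u$ for $k+1$ indices. By compactness, there is $\kappa>0$ such that each $t\in\mathbb B$ has $|q_u(t)-\tau_u|\le\kappa$ for at most $k$ indices. We may also require $\tau_u+\kappa<2\tau$ for all $u$.

Let $w_u(t)$ equal $1$ if $q_u(t)\le\tau_u$, equal $0$ if $q_u(t)\ge\tau_u+\kappa$, and be affine in $q_u(t)$ in between. Then $w$ is continuous and has properties 2 and 3.

Every $u\in\operatorname{supp}w(t)$ has $q_u(t)<2\tau$. A random set with inclusion probabilities $p(t,s)$ thus contains $\operatorname{supp}w(t)$ with probability at least $1-2\tau N$. If $f_t(\operatorname{supp}w(t))$ were $0$, monotonicity would give $P_t\le2\tau N<e^{-12L}$, contradicting (6). This proves property 1. ∎

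## Appendix C. Proof of Theorem 1

Take $C=6D$, so that $d=6M$. If $d\ge n$, then $0\in W_{d,k}$, and the value of $\Phi$ on the empty set works. Assume $d<n$. After composing with a homeomorphism, we may also assume that $\Phi$ takes values in the interior of $\mathbb B$.

Let $\Gamma(z)=\{\Phi(z_w):w\in W_{d,k}\}$. This set is compact and does not depend on the order of $z$. For an open set $O$, the event $\{\Gamma(Z)\cap O=\emptyset\}$ is measurable, since it suffices to test a countable dense set of weights.

Suppose the theorem fails, so that $\mathbb P(t\notin\Gamma(Z))>\delta$ for every $t\in\mathbb R^k$. As $\Gamma(Z)$ is closed, each $t$ has an open neighborhood $O$ with $\mathbb P(\Gamma(Z)\cap O=\emptyset)>\delta$. Cover $\mathbb B$ by finitely many of these neighborhoods, and add $\mathbb R^k\setminus\mathbb B$. This gives a finite open cover $(O_j)$ of $\mathbb R^k$ with
$$\mathbb P\big(\Gamma(Z)\cap O_j=\emptyset\big)>\delta\qquad\text{for all }j .$$

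*A finite pool of examples.* Draw $z_1,\dots,z_N$ independently from $\mu$. Call an $n$-element set $S\subset U$ *$j$-avoiding* if $\Gamma((z_u)_{u\in S})\cap O_j=\emptyset$. The fraction of $j$-avoiding sets is a U-statistic with a bounded kernel, so it converges in probability to its mean as $N\to\infty$. We can therefore fix a pool with $N>n$ in which this fraction exceeds $\delta$ for every $j$.

Let $\mathcal D_j$ be the family of all subsets of $j$-avoiding sets. A random set with inclusion probabilities $n/N$ has at most $n$ elements with probability at least $1/2$. Indeed, a binomial median lies between the floor and the ceiling of the mean [8]. Given any such size, the random set is distributed as a uniform subset of that size of a uniform $n$-element set. It therefore belongs to $\mathcal D_j$ with probability at least $\delta/2$.

*A map without fixed points.* Let $(\chi_j)$ be a smooth partition of unity subordinate to $(O_j)$, and put
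$$f_t=\sum_j\chi_j(t)\,\mathbf 1_{\mathcal D_j}.$$
These functions satisfy the hypotheses of Proposition B.1. Let $w(t)$ be the resulting weights. Let $\Psi(t)$ be the value of $\Phi$ on the training set in which $z_u$ has weight $w_u(t)$.

Fix $t\in\mathbb B$. By property 1, there is an index $j$ with $t\in O_j$ and a $j$-avoiding set $S\supset\operatorname{supp}w(t)$. By properties 2 and 3, the restriction of $w(t)$ to $S$ lies in $W_{d,k}$. Hence $\Psi(t)$ is defined and belongs to $\Gamma((z_u)_{u\in S})$. That set misses $O_j$, so $\Psi(t)\ne t$.

The map $w$ takes values in a finite union of closed copies of $W_{d,k}$, one for each $n$-element subset of $U$. The statistic $\Phi$ is continuous on each copy. Its values agree on overlaps, because examples of weight $0$ are ignored. Thus $\Psi:\mathbb B\to\mathbb B$ is continuous and has no fixed point. This contradicts Brouwer's theorem. ∎

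## Appendix D. Proof of Proposition 3.1

Let $\mathcal Z=\{0,1,\dots,k\}$, with $\mu(0)=1/2$ and $\mu(j)=1/(2k)$ for $j\ge1$. For $1\le j\le k$, let $\Phi_j$ be the total weight of the examples equal to $j$. Write $N_j=\Phi_j(Z)$ and $\nu=n/(2k)$.

Suppose $\theta$ is reachable with probability at least $1-\delta$. Whenever it is reachable, $N_j\ge\theta_j$ for all $j$ and $\sum_j(N_j-\theta_j)\le d$. Multinomial counts are negatively associated [7], so
$$1-\delta\le\prod_j\mathbb P(N_j\ge\theta_j).$$
It follows that $\sum_j\mathbb P(N_j<\theta_j)\le2\delta$. Hence the set $J$ of indices with $\mathbb P(N_j<\theta_j)\le4\delta/k=e^{-L'}$ has at least $k/2$ elements.

We use the reverse Chernoff bound of [11]. It states that a binomial variable with mean $\nu$ and success probability at most $1/2$ is at most $(1-\epsilon)\nu$ with probability at least $e^{-9\epsilon^2\nu}$, provided $0<\epsilon\le1/2$ and $\epsilon^2\nu\ge3$. Our hypotheses allow the choice $\epsilon^2\nu=L'/10$. Since $e^{-0.9L'}>e^{-L'}$, we get $\theta_j\le(1-\epsilon)\nu$ for all $j\in J$.

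Finally, $\sum_{j\in J}N_j\ge|J|\nu-1$ with probability at least $1/2$ [8]. As $\delta<1/2$, this event meets the event that $\theta$ is reachable. On their intersection,
$$d\ge\sum_{j\in J}(N_j-\theta_j)\ge\frac k2\,\epsilon\nu-1=\sqrt{\frac{nkL'}{80}}-1 .\qquad∎$$
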